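# A Constant Price of Revenue Monotonicity for Randomized Auctions with Submodular Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction is revenue monotone (RM) if its expected revenue cannot fall when a bidder enters or raises her marginal values. The VCG mechanism is not RM, even for submodular bidders. The Price of Revenue Monotonicity (PoRM) is the factor of welfare that a truthful RM mechanism loses. Earlier bounds on it, such as the factor 3 of Goel, Hajiaghayi and Khani, concern identical items and bidders with one private parameter.

We prove that the PoRM of combinatorial auctions with private monotone submodular valuations is at most 144, for any number of bidders and items. The proof rests on a transformation that makes approximately monotone revenue exactly monotone, provided that each bidder has bounded influence on the revenue. The transformation also gives PoRM $O(\log\log m)$ for XOS bidders and $m$ items. For arbitrary monotone valuations it gives a constant when the items are identical, or when every item has $\Omega(\log m)$ copies and a bidder wants at most one copy of each.

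Finally, we ask for monotonicity under every pointwise increase of a valuation. With at least $m$ bidders, the price of this stronger property is $\Theta(\log m/\log\log m)$ for every class between unit-demand and arbitrary monotone valuations.

Our mechanisms are truthful and individually rational in expectation, and they never pay the bidders. We do not claim polynomial running time.

## 1 Introduction

A publisher sells many kinds of advertising space at once. An advertiser's value for one placement depends on which others she receives, since their audiences overlap. The standard model of such a market is a combinatorial auction with submodular bidders: there are $m$ different items, and each bidder has a private valuation over bundles with diminishing marginal values.

The seller would like the auction to be truthful and to have high welfare. She would also like new bidders and higher bids never to cost her revenue. This property is Revenue Monotonicity (RM). Without it, recruiting an advertiser can lose money, and disqualifying one can be profitable.

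The Vickrey–Clarke–Groves (VCG) mechanism violates RM even when no bidder sees any items as complements. Take three items $a,b,c$. One bidder values them additively at $1,1,2$, up to a cap of $2$. A second bidder wants only $a$, and a third wants only $c$, each at value $1$. The optimal welfare is $3$ and the bidders' marginal contributions are $1,0,0$, so VCG collects $2$. Now add a bidder who wants only $b$, at value $1$. The welfare becomes $4$ and the marginal contributions become $1,1,0,1$. The revenue drops to $1$.

Goel and Khani [13] proposed to measure the cost of RM by the *Price of Revenue Monotonicity* (PoRM), the worst-case ratio of the optimal welfare to the welfare of a truthful RM mechanism. They considered $k$ identical items and bidders who each want a publicly known quantity, and obtained PoRM $O(\log^2 k)$ deterministically. Goel, Hajiaghayi and Khani [12] used randomization to reduce this to $3$. Their mechanism sorts bidders by value per item and reads a price off that order. With different items and multi-parameter bidders there is no such order.

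We show that the price is nevertheless constant for all submodular combinatorial auctions. The method extends to XOS bidders with a doubly logarithmic loss, and to bidders with complements when the supply is large.

For multi-parameter bidders, one must say what a higher bid is. In RM we allow any increase of marginal values. This includes entry, scaling a valuation up, and adding another valuation to it. One could instead allow any increase of bundle values, including those that lower some marginal values. We determine the price of this stronger requirement up to a constant factor. It is unbounded already in matching markets.

## 2 Related Works

Ausubel and Milgrom [2] show that entry never lowers VCG revenue when all valuations are gross substitutes, and that this fails in every domain containing the additive valuations and one valuation that is not gross substitutes. Dughmi, Roughgarden and Sundararajan [9] show that for single-parameter bidders VCG is RM exactly in matroid markets. Hartline [17] observes that pointwise increases can lower VCG revenue in matching markets. These results concern VCG. We ask what any truthful mechanism can achieve.

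Rastegari, Condon and Leyton-Brown prove an impossibility result for deterministic, weakly maximal RM mechanisms with single-minded bidders [20]. They also construct randomized RM mechanisms for known single-minded bidders [19], without a good welfare guarantee. The closest works to ours are [12, 13]. For submodular bidders we know of no earlier bound better than $\min(n,m)$ with $n$ bidders, which comes from selling all items together at the second price.

A separate literature asks how *Bayesian* revenue changes when the prior improves. Optimal revenue may fall [16], although only by a constant factor in several settings [6, 21, 22]. See [7] for the revenue of a fixed optimal auction, and [5] for monotone mechanisms with one buyer. These works do not give welfare guarantees for multi-bidder mechanisms whose revenue is monotone profile by profile.

We borrow several ideas. Cancelling winners at random to make an expectation exact appears in [1] and is the key step of [12]. Random partitions of the bidders come from [14], and estimates computed without the bidder's own report are used in [15]. Faltings [11] hands the revenue to an excluded bidder. That would make RM trivial, but it requires paying a bidder, which we forbid. In the extensions we use the proxy valuations of Dobzinski, Fu and Kleinberg [8], random prices on a logarithmic scale as in [3], and sampling with alterations as in [4].

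## 3 Our Results and Overview of Techniques

Formal definitions are in Section 4. Valuations are always monotone. "Truthful" means truthful and individually rational in expectation, with nonnegative payments. Our main result is the following.

**Theorem 1.** *Combinatorial auctions with submodular bidders admit a truthful RM mechanism with PoRM at most $144$.*

The next two theorems cover larger classes of valuations.

**Theorem 2.** *Combinatorial auctions with $m$ items and XOS bidders admit a truthful RM mechanism with PoRM $O(\log\log m)$.*

**Theorem 3.** *(a) Let item $j$ have $s_j$ copies, and fix positive integers $c_1,\dots,c_m,d$. Call a bundle light if it has at most $c_j$ copies of each item $j$ and at most $d$ different items. Suppose that every bidder values each bundle at the value of its best light sub-bundle. If*
$$B:=\min_j\frac{s_j-c_j+1}{c_j}\ge 1,$$
*then there is a truthful RM mechanism with PoRM $O(d^{1/B})$. This is constant when $B=\Omega(\log d)$.*

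*(b) Auctions of $k$ identical items with arbitrary private valuations admit a truthful RM mechanism with PoRM $O(1)$.*

Part (b) removes the assumptions of [12] that demands are public and that each bidder wants a single quantity, at the cost of a larger constant. The last theorem shows that Theorems 1 and 2 cannot be extended to all pointwise increases.

**Theorem 4.** *Combinatorial auctions with $m$ items and arbitrary valuations admit a truthful pointwise RM mechanism with PoRM $O(\log m/\log\log m)$. With $m$ unit-demand bidders, every truthful pointwise RM mechanism has PoRM $\Omega(\log m/\log\log m)$.*

We have not optimized the constants, and we do not know whether Theorem 2 is tight.

A first attempt at Theorem 1 is to run VCG and cancel sales whenever the revenue is too high. This meets two difficulties. One bidder can change the payments of all the others, so VCG revenue is very unstable. Also, the probability of cancelling a bidder's sale must not depend on her report, so it cannot be based on the actual revenue.

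We first stabilize the revenue. We draw a rate $t\in[1/2,1]$ with density $1/t^2$, keep each bidder with probability $t$, and run VCG. The expected revenue then equals twice the expected optimal welfare of a random half of the bidders, minus the optimal welfare of all of them. One bidder changes this quantity by at most her own value. For submodular bidders, an exchange argument shows that it is monotone up to a factor of $4$.

Next we choose a monotone target for the revenue. Each bidder's sale is cancelled with the probability that would meet the target in her absence. If all values are at most $\beta$, the revenue misses the target by only $O(\beta)$, regardless of the number of bidders.

To remove the remaining error, we set aside a random half of the bidders and let $\beta$ be the second highest value among them. The highest of them buys the whole supply at price $\beta$, with a probability tuned to cancel the error exactly. Some bidders in the other half may have values above $\beta$. They would shade their bids if we excluded them, so each of them is served separately from the menu she would face with a low report. Their expected number is $2$, so this costs only a constant factor.

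## 4 Preliminary

There are $n$ bidders and $m$ items, and item $j$ has $s_j$ copies. A bundle is an integer vector $S$ with $0\le S\le s$. An allocation $(S_1,\dots,S_n)$ is feasible if $\sum_iS_i\le s$. In a *combinatorial auction* every $s_j$ is $1$, and bundles are sets. In general, $S\cup T$ denotes the coordinatewise maximum.

A valuation $v_i$ is a nondecreasing function on bundles with $v_i(\emptyset)=0$. Its *size* $|v_i|$ is its value for the whole supply. We write $v_i(S\mid T)=v_i(S\cup T)-v_i(T)$. In a combinatorial auction, a valuation is

- *submodular* if $v_i(\{j\}\mid T)$ is nonincreasing in $T$;
- *XOS* if it is a maximum of nonnegative additive functions;
- *unit-demand* if $v_i(S)=\max_{j\in S}v_i(\{j\})$.

All valuations and reports lie in the class under discussion, which contains the zero valuation. An absent bidder has the zero valuation. For a profile $v$, we obtain $v_X$ by setting the valuations outside $X$ to zero, and $v_{-i}$ by setting $v_i$ to zero. A profile is *$\beta$-small* if all its sizes are at most $\beta$. The optimal welfare is $\mathrm{OPT}(v)$.

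A mechanism maps reports to a random feasible allocation and nonnegative payments. It is *truthful* if, whatever the others report, the true report maximizes a bidder's expected value minus payment and makes it nonnegative. It has PoRM at most $\alpha$ if its expected welfare is always at least $\mathrm{OPT}(v)/\alpha$. For nonnegative weights of sum at most $1$, the mixture $\sum_\ell \gamma_\ell\mathcal M_\ell$ runs $\mathcal M_\ell$ with probability $\gamma_\ell$ and otherwise does nothing.

**Definition 1.** Write $v'\preceq v$ if $v_i-v_i'$ is nondecreasing for every $i$. Equivalently, $v_i'(S\mid T)\le v_i(S\mid T)$ for all $i,S,T$. A mechanism is *RM* if its expected revenue at $v'$ is at most that at $v$ whenever $v'\preceq v$. It is *pointwise RM* if this holds whenever $v'\le v$, that is, $v_i'(S)\le v_i(S)$ for all $i,S$.

Pointwise RM implies RM. For the bidders with public demands of [12], both coincide with the notion used there.

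The lower bound uses the following standard result.

**Fact 1 (Myerson [18]).** *Suppose that a bidder has value $u\ge0$ for winning, and that a truthful mechanism lets her win with probability $x(u)$. Then $x$ is nondecreasing and her expected payment is $ux(u)-\int_0^ux(t)\,dt$. If $u$ is random, her expected payment is at most $\sup_t t\Pr[u\ge t]$.*

## 5 Combinatorial Auction with Submodular Bidders

We first build a mechanism with approximately monotone revenue, and then make its revenue exactly monotone. Among the lemmas, only Lemma 3 uses submodularity. The others are reused in later sections.

### 5.1 Sampled VCG

A *range* is a nonempty set of feasible allocations that is closed under emptying any bidder's bundle. Unless we say otherwise, the range contains all feasible allocations. Let $W(v)$ be the largest welfare in the range. Then
$$0\le W(v)-W(v_{-i})\le |v_i|. \tag{1}$$
A *$t$-sample* contains each bidder independently with probability $t$. Let $w_v(t)=\mathbb E[W(v_X)]$ for a $t$-sample $X$.

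**Definition 2.** For $0<q\le1/2$, the mechanism $\mathcal V_q$ draws $t\in[q,1]$ with density $\frac{q}{(1-q)t^2}$. It then runs VCG over the range, with Clarke payments, on a $t$-sample of the bidders. Its expected revenue is $G_q(v)$.

This mechanism is truthful, since the sample does not depend on the reports.

**Lemma 1.** *For every profile $v$:*

*(a) $G_q(v)=\dfrac{w_v(q)-qW(v)}{1-q}$;*

*(b) $|G_q(v)-G_q(v_{-i})|\le|v_i|$ for every $i$;*

*(c) the expected welfare of $\mathcal V_q$ is at least $\dfrac{q\ln(1/q)}{1-q}\,W(v)$.*

*Proof.* The revenue of VCG on a set $X$ is
$$W(v_X)-\sum_{i\in X}\big(W(v_X)-W(v_{X\setminus\{i\}})\big).$$
Differentiating the polynomial $w_v$ gives $w_v'(t)=\sum_i\mathbb E[W(v_{X\cup\{i\}})-W(v_{X\setminus\{i\}})]$. The difference inside this expectation is independent of whether $i\in X$. So the expected revenue at rate $t$ is
$$w_v(t)-tw_v'(t)=-t^2\,\frac{d}{dt}\frac{w_v(t)}{t}.$$
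Integrating against the density proves (a).

By (1), removing bidder $i$ lowers each of $w_v(q)$ and $qW(v)$ by an amount in $[0,q|v_i|]$. Since $q/(1-q)\le1$, part (b) follows.

Restricting a best allocation to the sample shows that $w_v(t)\ge tW(v)$. Part (c) follows from $\mathbb E[t]=q\ln(1/q)/(1-q)$. ∎

For allocations $S$ and $T$, define
$$\Gamma_v(S,T)=\sum_iv_i(S_i\mid T_i).$$
This is what the bidders would gain if they could have $S$ in addition to $T$. It bounds the revenue at every lower profile.

**Lemma 2.** *Let $v'\preceq v$, and let $T$ be in the range. There is a set $Z$ of bidders such that every allocation $S$ that is best in the range for $v'_Z$ satisfies $G_{1/2}(v')\le2\,\Gamma_v(S,T)$.*

*Proof.* Let $X$ be a $1/2$-sample. We have $W(v')\ge\sum_iv_i'(T_i)=2\,\mathbb E\sum_{i\in X}v_i'(T_i)$. By Lemma 1(a),
$$G_{1/2}(v')\le2\,\mathbb E\Big[W(v'_X)-\sum_{i\in X}v_i'(T_i)\Big].$$
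Let $Z$ be a value of $X$ that maximizes the bracket. For this set the bracket equals
$$\sum_{i\in Z}\big(v_i'(S_i)-v_i'(T_i)\big)\le\sum_iv_i'(S_i\mid T_i)\le\sum_iv_i(S_i\mid T_i).\qquad∎$$

**Lemma 3.** *In a combinatorial auction, if $v$ is submodular and $v'\preceq v$, then $G_{1/2}(v')\le4\,G_{1/2}(v)$.*

*Proof.* Let $T$ be optimal for $v$, take $S$ from Lemma 2, and write $\Gamma=\Gamma_v(S,T)$. Let $X$ be a $1/2$-sample. For $i\in X$, let $S_i'$ be the set of items of $S_i$ that lie in no $T_h$ with $h\in X\setminus\{i\}$. The bundles $T_i\cup S_i'$ for $i\in X$ are disjoint.

Given $i\in X$, each item of $S_i$ lies in $S_i'$ with probability at least $1/2$. List the items of $S_i$ as $j_1,j_2,\dots$. By submodularity,
$$v_i(S_i'\mid T_i)\ge\sum_{\ell:\,j_\ell\in S_i'}v_i\big(\{j_\ell\}\mid T_i\cup\{j_1,\dots,j_{\ell-1}\}\big).$$
Over all $\ell$, these nonnegative terms sum to $v_i(S_i\mid T_i)$. So the conditional expectation of the left side is at least $v_i(S_i\mid T_i)/2$. It follows that $w_v(1/2)\ge W(v)/2+\Gamma/4$. Hence $G_{1/2}(v)\ge\Gamma/2\ge G_{1/2}(v')/4$. ∎

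### 5.2 From approximate to exact monotonicity

In this subsection $\sqsubseteq$ stands for either of the orders $\preceq$ and $\le$.

**Theorem 5.** *For every $\beta>0$, consider a mixture of truthful mechanisms that is split into a main part, which does not depend on $\beta$, and an adjustable part. Let $A(v)$ and $Q_\beta(v)$ be the contributions of the two parts to the expected revenue. Let $0<a\le1/6$. Suppose that for every $\beta>0$ and every $\beta$-small $v$:*

1. *$|A(v)-A(v_{-i})|+|Q_\beta(v)-Q_\beta(v_{-i})|\le\beta$ for every $i$;*
2. *$A(v')\le A(v)+Q_\beta(v)+\beta$ for every $v'\sqsubseteq v$;*
3. *the main part contributes at least $a(\mathrm{OPT}(v)-\beta)$ to the expected welfare.*

*Then there is a truthful mechanism with PoRM at most $24/a$ whose expected revenue is monotone with respect to $\sqsubseteq$.*

The target for the revenue is the following function, defined for all profiles and all $\beta\ge0$:
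$$F_\beta(v)=\sup\{A(v'):\ v'\sqsubseteq v,\ v'\text{ is }\beta\text{-small}\}.$$
Individual rationality gives $0\le F_\beta\le n\beta$. The target is nondecreasing in both $\beta$ and $v$. If $v'$ is a candidate for $v$ in the supremum, then $v'_{-i}$ is a candidate for $v_{-i}$. So Condition 1 gives, for every profile $v$,
$$0\le F_\beta(v)-F_\beta(v_{-i})\le\beta. \tag{2}$$
For $\beta$-small $v$, Condition 2 gives
$$A(v)\le F_\beta(v)\le A(v)+Q_\beta(v)+\beta. \tag{3}$$

**Definition 3.** For $\beta>0$, the mechanism $\mathcal E_\beta$ takes a $\beta$-small profile and runs the mixture. If the adjustable part is drawn, bidder $i$'s bundle and payment are kept with probability
$$\lambda_i=\min\Big\{1,\ \frac{F_\beta(v_{-i})-A(v_{-i})}{Q_\beta(v_{-i})}\Big\},$$
and otherwise both are cancelled. If the denominator is zero, set $\lambda_i=0$.

Since $\lambda_i\in[0,1]$ does not depend on $v_i$, the mechanism $\mathcal E_\beta$ is truthful for valuations of size at most $\beta$.

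**Lemma 4.** *The expected revenue of $\mathcal E_\beta$ at a $\beta$-small profile $v$ lies in $[F_\beta(v)-3\beta,\ F_\beta(v)+\beta]$.*

*Proof.* By (3) applied to $v_{-i}$,
$$-\beta\le A(v_{-i})+\lambda_iQ_\beta(v_{-i})-F_\beta(v_{-i})\le0.$$
Replace $v_{-i}$ by $v$, keeping $\lambda_i$ fixed. Condition 1 and (2) give
$$-3\beta\le A(v)+\lambda_iQ_\beta(v)-F_\beta(v)\le\beta.$$
Let $p_i\ge0$ be bidder $i$'s contribution to $Q_\beta(v)$, so that $\sum_ip_i=Q_\beta(v)$. The revenue of $\mathcal E_\beta$ is $A(v)+\sum_i\lambda_ip_i$. This is a convex combination of the numbers $A(v)+\lambda_iQ_\beta(v)$. ∎

We now define the final mechanism. Rank the bidders by decreasing reported size, breaking ties by index. Append infinitely many dummy bidders with zero valuations. Let $b_1\ge b_2\ge\cdots$ be the sizes in this order.

Let $Y$ be a $1/2$-sample of all these bidders, and let $X$ be its complement. The highest ranked member of $Y$ is the *leader*, and the next is the *runner-up*. Let $r$ be the overall rank of the runner-up, and put $\beta=b_r$. Then
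$$\Pr[r=\ell]=(\ell-1)2^{-\ell},\qquad \mathbb E[r]=4.$$
The $r-2$ members of $X$ ranked above the runner-up are *large*. The other members of $X$ are *small*, and they form the set $X_0$. The profile $v_{X_0}$ is $\beta$-small.

A *contract* consists of a distribution over bundles and an expected payment. Suppose $\beta>0$ and $i\in X$. Run $\mathcal E_\beta$ on the reports of $X_0\setminus\{i\}$ together with a report of $i$, and let her report range over all valuations in the class of size at most $\beta$. Her *menu* $\mathcal C_i$ is the closure of the set of contracts she obtains in this way.

The menu is compact and does not depend on her actual report. Its payments lie in $[0,\beta]$, by individual rationality. It contains a contract with payment zero, obtained by the zero report.

**Definition 4 (the mechanism $\mathcal M$).** For each $Y$ with $\beta>0$, form the following weighted sales.

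1. With weight $1$, run $\mathcal E_\beta$ on the small bidders.
2. For each large bidder $i$, with weight $1$, serve her alone with a best contract in $\mathcal C_i$ for her report. Break ties using only her report and $\mathcal C_i$.
3. With weight $z$, sell the whole supply to the leader at price $\beta$.

Let $R_Y$ be the sum of the expected revenues of the sales of types 1 and 2. The weight $z$ is defined by
$$R_Y+z\beta=F_\beta(v_X)+r\beta. \tag{4}$$
If $\beta=0$, use only the sale of type 3, with $z=1$. Equation (4) then holds with $R_Y=0$.

The mechanism $\mathcal M$ holds one lottery over all $Y$ and all their sales. It carries out a sale of weight $\omega$ belonging to $Y$ with probability $\Pr[Y]\cdot\omega/12$, and does nothing with the remaining probability. Here we identify samples with the same real members and the same $r$, so there are countably many cases.

**Lemma 5.** *We have $1\le z\le2r+1$, and the probabilities in Definition 4 sum to at most $1$.*

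*Proof.* Suppose $\beta>0$. Applying (2) to each large bidder gives
$$F_\beta(v_{X_0})\le F_\beta(v_X)\le F_\beta(v_{X_0})+(r-2)\beta.$$
Each large bidder pays between $0$ and $\beta$, so Lemma 4 gives
$$F_\beta(v_{X_0})-3\beta\le R_Y\le F_\beta(v_{X_0})+(r-1)\beta.$$
Substituting into (4) yields $1\le z\le2r+1$. This also holds when $\beta=0$.

The total weight for $Y$ is therefore at most $1+(r-2)+(2r+1)=3r$. Its expectation is at most $12$. ∎

Each sale is feasible and at most one is carried out, so $\mathcal M$ is feasible.

**Lemma 6.** *$\mathcal M$ is truthful.*

*Proof.* A bidder's expected utility is $1/12$ of the expectation over $Y$ of her weighted utility from the sales of $Y$. The distribution of the set $Y$ does not depend on the reports, so we may fix it.

Let $i\in X$. She cannot affect $\beta$, and if $\beta=0$ she gets nothing. Otherwise, every report gives her one contract from $\mathcal C_i$ with weight $1$. If her true report makes her large, she gets a best such contract by definition. If it makes her small, she gets a best one because $\mathcal E_\beta$ is truthful and utility is continuous in the contract. Her utility is nonnegative because the menu contains a contract with payment zero.

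Let $i\in Y$, and let $h$ be the highest ranked other member of $Y$. If $i$ does not outrank $h$, she gets nothing. If she does, then $h$ is the runner-up, and none of $\beta$, $r$, $R_Y$ and $F_\beta(v_X)$ depends further on her report. So neither does $z$. Her choice is between utility $0$ and utility $z(|v_i|-|v_h|)$ with $z>0$, and the true report selects the larger. ∎

**Lemma 7.** *The expected revenue of $\mathcal M$ is monotone with respect to $\sqsubseteq$.*

*Proof.* By (4), the expected revenue is exactly
$$\frac1{12}\Big(\mathbb E_Y\big[F_\beta(v_X)\big]+\sum_{\ell\ge2}\ell(\ell-1)2^{-\ell}\,b_\ell\Big). \tag{5}$$
Raising the profile weakly raises all sizes, and hence every $b_\ell$. For a fixed set $Y$, it weakly raises $v_X$. It also weakly raises $\beta$, which is the second largest size in $Y$. So $F_\beta(v_X)$ does not decrease. ∎

**Lemma 8.** *$\mathcal M$ has PoRM at most $24/a$.*

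*Proof.* Let $T$ be optimal for $v$. Then $\mathrm{OPT}(v_{X_0})\ge\sum_{i\in X}v_i(T_i)-(r-2)b_1$. The right side has expectation $\mathrm{OPT}(v)/2-2b_1$.

The main part is never cancelled in $\mathcal E_\beta$, and $\beta\le b_1$. By Condition 3, the sales of type 1 have expected weighted welfare at least $a(\mathrm{OPT}(v)/2-3b_1)$. Omitting this sale when $\beta=0$ loses nothing, since then $\mathrm{OPT}(v_{X_0})=0$.

The bidder of rank $1$ is the leader with probability $1/2$, and $z\ge1$. So the sales of type 3 add at least $b_1/2\ge3ab_1$. The total is at least $a\,\mathrm{OPT}(v)/2$, and the welfare of $\mathcal M$ is $1/12$ of the total. ∎

Lemmas 5–8 prove Theorem 5. In all our applications $A$ is unchanged by adding bidders with zero valuations, and hence so is (5). The number of potential bidders therefore need not be known in advance.

*Proof of Theorem 1.* Apply Theorem 5 with the order $\preceq$, main part $\frac14\mathcal V_{1/2}$ and adjustable part $\frac34\mathcal V_{1/2}$. Condition 1 follows from Lemma 1(b), and Condition 2 from Lemma 3. By Lemma 1(c), Condition 3 holds with $a=1/6<(\ln2)/4$. The PoRM is at most $24\cdot6=144$. ∎

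## 6 Combinatorial Auction with XOS Bidders

The proof of Lemma 3 fails for XOS bidders. The gain $v_i(S_i\mid T_i)$ may be small compared with $v_i(S_i)$, and losing a few items of $S_i$ may then erase it. We make such losses rare, and cover what remains with revenue from a reserve price.

In this section and in Section 8 we assume $m\ge16$ and write $L=\ln m\ge2$.

**Lemma 9.** *In a combinatorial auction with arbitrary valuations, for every $\beta>0$ there is a truthful mechanism $\mathcal P_\beta$ whose expected revenue $P_\beta$ satisfies, on $\beta$-small profiles,*
$$\mathrm{OPT}(v)/L\le2P_\beta(v)+\beta,\qquad |P_\beta(v)-P_\beta(v_{-i})|\le2\beta.$$

*Proof.* Draw $\tau\in[\beta/m,\beta]$ with density $1/(\tau L)$. Subtract $\tau$ from each bidder's value for every nonempty bundle, and run $\mathcal V_{1/2}$ on these reduced values. Charge an additional $\tau$ to each bidder who receives a nonempty bundle. Her utility is then her VCG utility for the reduced values, so the mechanism is truthful.

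Let $W^\tau$ be the optimal reduced welfare. It satisfies (1). The proof of Lemma 1(a) and (b) does not use monotonicity of the valuations, so removing one bidder changes the expected total of the Clarke payments by at most $\beta$.

Fix the sample $X$. The function $\tau\mapsto W^\tau(v_X)$ is piecewise linear. Away from its breakpoints, its slope is minus the number of winners. Also $W^\beta(v_X)=0$. The expected total of the additional charges is therefore
$$\frac1L\,\mathbb E_X\big[W^{\beta/m}(v_X)\big].$$
Removing one bidder changes this by at most $\beta/L$, which proves the second inequality.

An allocation has at most $m$ winners, so $W^{\beta/m}(v_X)\ge\mathrm{OPT}(v_X)-\beta$. Each bidder is sampled with probability at least $1/2$. Thus $P_\beta(v)\ge(\mathrm{OPT}(v)/2-\beta)/L$, which gives the first inequality. ∎

We use a standard property of an XOS function $f$. If a random set $U'\subseteq U$ contains each item of $U$ with probability at least $p$, then
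$$\mathbb E[f(U')]\ge p\,f(U). \tag{6}$$
To see this, bound $f$ from below by the additive function that attains $f(U)$.

*Proof of Theorem 2.* Let $K=\lceil\log_2L\rceil$. Following [8], define the proxy valuation $\bar v_i(S)=\mathbb E[v_i(S\cap J)]$, where $J$ contains each item independently with probability $1/K$. The proxy is XOS, because nonnegative combinations of XOS functions are XOS. Moreover $|\bar v_i|\le|v_i|$, and $v'\preceq v$ implies $\bar v'\preceq\bar v$.

Consider an auxiliary market with the proxy valuations, whose range gives each item to at most $K$ bidders. We convert its allocations to real ones as follows. Give each item $K$ slots and place its holders in distinct slots. Choose one slot uniformly, independently for each item, and award the item to its occupant, if there is one. A bidder who held $S_i$ now has expected value exactly $\bar v_i(S_i)$.

Running $\mathcal V_q$ in the auxiliary market therefore gives a truthful mechanism $\bar{\mathcal V}_q$ for the real market. Write $\bar G_q(v)$ for its revenue and $\bar W$ for the best auxiliary welfare at $\bar v$. By (6) and the conversion,
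$$\mathrm{OPT}(v)/K\le\bar W\le\mathrm{OPT}(v).$$

Let $v'\preceq v$, and let $T$ attain $\bar W$. Take $S$ from Lemma 2 in the auxiliary market, and put $\Gamma=\Gamma_{\bar v}(S,T)$ and $U_i=S_i\cup T_i$. Each item lies in at most $2K$ of the sets $U_i$.

Draw a $1/8$-sample $X$. Give each $i\in X$ those items of $U_i$ that lie in $U_h$ for fewer than $K$ other bidders $h\in X$. This allocation is in the range. Given $i\in X$, she loses each item of $U_i$ with probability at most
$$\binom{2K}{K}8^{-K}\le2^{-K}\le1/L.$$
By (6), the expected proxy welfare is at least $\frac18(1-1/L)(\bar W+\Gamma)$. Lemma 1(a) then gives $7\bar G_{1/8}(v)\ge\Gamma/2-\mathrm{OPT}(v)/L$. For $\beta$-small $v$, Lemmas 2 and 9 yield
$$\bar G_{1/2}(v')\le2\Gamma\le28\,\bar G_{1/8}(v)+4\,\mathrm{OPT}(v)/L\le28\,\bar G_{1/8}(v)+8P_\beta(v)+4\beta.$$

Apply Theorem 5 with main part $\frac1{112}\bar{\mathcal V}_{1/2}$ and adjustable part $\frac14\bar{\mathcal V}_{1/8}+\frac14\mathcal P_\beta$. Condition 1 holds because $\frac1{112}+\frac14+\frac24\le1$. The last display gives Condition 2. Condition 3 holds with $a=(\ln2)/(112K)$. The PoRM is $O(K)=O(\log\log m)$. ∎

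## 7 Combinatorial Auction with Multiple Copies

With complements, a part of $S_i$ may be worthless. We therefore sample sparsely enough that all of $S_i$ is usually available.

*Proof of Theorem 3.* (a) Use the range of feasible allocations in which each bidder has at most $c_j$ copies of each item $j$. By the assumption on the valuations, $W=\mathrm{OPT}$. Put
$$q=\frac1{4e\,(2d)^{1/B}}.$$
Let $v'\preceq v$, let $T$ be best in the range for $v$, and take $S$ from Lemma 2. We may choose $S$ so that all its bundles are light. Put $\Gamma=\Gamma_v(S,T)$ and $U_i=S_i\cup T_i$. Then $U_{ij}\le c_j$ and $\sum_iU_{ij}\le2s_j$.

Draw a $q$-sample $X$. Call item $j$ *crowded for $i$* if
$$\sum_{h\in X\setminus\{i\}}U_{hj}\ge s_j-c_j+1.$$
Give $i\in X$ the bundle $U_i$ if no item occurring in $S_i$ is crowded for her, and give her $T_i$ otherwise.

This allocation is in the range. If some bidder $i$ receives more than $T_{ij}$ copies of $j$, then $j$ is not crowded for her, so at most $(s_j-c_j)+c_j$ copies are used. Otherwise at most $\sum_iT_{ij}\le s_j$ copies are used.

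Let $\theta=(s_j-c_j+1)/c_j\ge B\ge1$, so that $s_j/c_j\le2\theta$. After division by $c_j$, the sum in the definition of crowding is a sum of independent variables in $[0,1]$. Its mean $\mu$ is at most $2qs_j/c_j\le4q\theta$. By the Chernoff bound, $j$ is crowded for $i$ with probability at most
$$(e\mu/\theta)^\theta\le(4eq)^B=\frac1{2d}.$$
By a union bound, a sampled bidder receives $U_i$ with probability at least $1/2$. Hence $w_v(q)\ge qW(v)+q\Gamma/2$, and Lemmas 1(a) and 2 give
$$G_{1/2}(v')\le2\Gamma\le\frac4q\,G_q(v).$$

Apply Theorem 5 with main part $\frac q8\mathcal V_{1/2}$ and adjustable part $\frac12\mathcal V_q$. The last display gives Condition 2. Lemma 1 gives Conditions 1 and 3, with $a=(q\ln2)/8$. The PoRM is $O(1/q)=O(d^{1/B})$.

(b) Take $m=d=1$, $s_1=k$ and $c_1=\lceil k/2\rceil$, so that $B\ge1$. Every bundle in the range is light, so Conditions 1 and 2 follow as in (a). At most one bidder can receive more than $c_1$ items. Thus $W(v)\ge\mathrm{OPT}(v)-\beta$ on $\beta$-small profiles, which suffices for Condition 3. ∎

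## 8 Pointwise Revenue Monotonicity

The following two lemmas prove Theorem 4.

**Lemma 10.** *Combinatorial auctions with arbitrary valuations and $m\ge16$ items admit a truthful pointwise RM mechanism with PoRM at most $216\ln m/\ln\ln m$.*

*Proof.* Put $q=1/L$. If $v'\le v$, then $w_{v'}(q)\le w_v(q)$. For $\beta$-small $v$, Lemmas 1(a) and 9 give
$$G_q(v')\le\frac{w_v(q)}{1-q}=G_q(v)+\frac{q\,\mathrm{OPT}(v)}{1-q}\le G_q(v)+4P_\beta(v)+2\beta.$$
Apply Theorem 5 with the order $\le$, main part $\frac19\mathcal V_q$ and adjustable part $\frac49\mathcal P_\beta$. Condition 1 holds because $\frac19+\frac89=1$. The display gives Condition 2. By Lemma 1(c), Condition 3 holds with $a=(\ln L)/(9L)$. ∎

For the lower bound we compare two random profiles. In the lower one, bidders of similar value compete for the same item, so any mechanism with good welfare collects substantial revenue. In the higher one, every bidder accepts every item, and no truthful mechanism can collect much.

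**Lemma 11.** *If a truthful pointwise RM mechanism for $m$ items and $m$ unit-demand bidders has PoRM $\alpha$, then $\alpha=\Omega(\log m/\log\log m)$.*

*Proof.* Let $D=\lceil8\alpha\rceil$ and $H=D^2$. If $m<4D^3$, the claim is immediate. Otherwise let $\Lambda\ge1$ be the largest integer with $4DH^\Lambda\le m$.

Each bidder draws a *scale* $\sigma_i$ and a *multiplier* $y_i$, all independently. The scale is $H^\ell$ with probability $H^{-\ell}$ for $\ell=1,\dots,\Lambda$, and is zero otherwise. The multiplier lies in $[1,H]$, with $\Pr[y_i\ge t]=1/t$ on that interval. Put $u_i=\sigma_iy_i$.

**The higher profile.** Bidder $i$ values every item at $u_i$. For $t>0$,
$$t\Pr[u_i\ge t]=\sum_{\ell=1}^{\Lambda} tH^{-\ell}\Pr[y_i\ge tH^{-\ell}].$$
The terms with $H^\ell\ge t$ sum to at most $2$. At most one term has $H^\ell<t\le H^{\ell+1}$, and it equals $1$. The other terms vanish. By Fact 1, the expected revenue is at most $3m$.

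**The lower profile.** Divide the bidders of each nonzero scale into groups of $D$, in order of index, leaving fewer than $D$ of that scale ungrouped. Assign a different item to each group. A grouped bidder values her group's item at $u_i$ and all other items at zero. All remaining bidders have zero valuations. This profile is pointwise below the higher one.

Condition on the scales, and let $\Sigma$ be the sum of the scales of the grouped bidders. Sums over $i$ below range over these bidders. For $y\ge0$, let $x_i(y)$ be the probability that $i$ wins her group's item when she reports $\sigma_iy$ for it, averaged over the other multipliers.

The multiplier has density $1/t^2$ on $[1,H)$ and an atom of mass $1/H$ at $H$. By Fact 1, her expected payment divided by $\sigma_i$ is
$$\Big(x_i(H)+\int_1^H\frac{x_i(t)}t\,dt\Big)-\Big(\int_0^1x_i(t)\,dt+\int_1^H\frac{x_i(t)}t\,dt\Big)\ \ge\ x_i(H)-x_i(1). \tag{7}$$
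We have $x_i(1)\le\mathbb E[x_i(y_i)]$, and at most one member of a group wins its item. Therefore
$$\sum_i\sigma_ix_i(1)\le\Sigma/D. \tag{8}$$

For $0<t\le H$, the largest multiplier in a group is at least $t$ with probability at least $1-e^{-D/t}\ge\frac12\min(1,D/t)$. Its expectation is thus at least $\frac D2(1+\ln D)$. So the expected optimal welfare is at least $\frac\Sigma2(1+\ln D)$.

Since $\mathbb E[y_i]=1+2\ln D$, the mechanism's expected welfare is at most $(1+2\ln D)\sum_i\sigma_ix_i(H)$. The welfare guarantee now gives
$$\sum_i\sigma_ix_i(H)\ge\frac{\Sigma}{4\alpha}. \tag{9}$$
By (7)–(9) and $D\ge8\alpha$, the conditional expected revenue is at least $\Sigma/(8\alpha)$.

**Comparison.** Each scale has expectation $\Lambda$. The ungrouped bidders have total scale at most $D\sum_{\ell=1}^\Lambda H^\ell\le2DH^\Lambda\le m/2$. Hence $\mathbb E[\Sigma]\ge m\Lambda/2$. Pointwise RM implies
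$$\frac{m\Lambda}{16\alpha}\le3m,$$
so $\Lambda\le48\alpha$. The maximality of $\Lambda$ gives $m<4D^{2\Lambda+3}$. Thus $\ln m=O(\alpha\ln(2\alpha))$, and the lemma follows. ∎
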